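# Generating All Mutation-Acyclic Quivers of a Given Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutation-acyclic training data for machine learning is produced by mutating a few acyclic initial quivers. We determine how complete this method can be made when full subquivers are also collected. For every $k\ge2$ we construct one acyclic quiver, with $3k^2-2k$ vertices and edge weights at most 2, whose mutation class contains every mutation-acyclic quiver on $k$ vertices as a full subquiver. The order of growth is optimal: any finite set of acyclic quivers with this property has a member with at least $(k^2-1)/16$ vertices, whatever its weights. We also prove that the acyclic quivers on a subgraph-closed class of graphs generate all mutation-acyclic quivers exactly when the class excludes no graph as a minor. In particular, an explicit acyclic quiver on 10 vertices is generated by no weighted tree, and one on 30 vertices by no planar acyclic quiver.

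## 1. Introduction

Machine learning experiments in mathematics need examples with certified labels, and the way these are produced limits what an experiment can see. Here we study this limit for *mutation-acyclicity*, the property that a quiver can be mutated into one with no oriented cycles.

Armstrong-Williams, Hirst, Jackson, and Lee [1] classified by computer the 4-vertex quivers with edge weights at most 2, and trained classifiers to recognise mutation-acyclicity. Their sequel [2] corrects the criterion stated in [1], and proves that the property is decidable but not semialgebraic in rank 4. The positive examples for the neural networks of [1] come from mutating finitely many weighted trees on four vertices. Such data meets only finitely many of the infinitely many mutation-acyclic classes of rank 4.

There is a way to enlarge the data while keeping the labels certain. A full subquiver of a mutation-acyclic quiver is mutation-acyclic [4], so one may mutate a larger acyclic quiver and record its subquivers. We ask whether finitely many initial quivers can then produce *every* positive example of rank $k$, and what such initial quivers must look like.

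Theorem 3.3 shows that a single initial quiver suffices. It has $3k^2-2k$ vertices and weights at most 2. Thus a 4-vertex quiver with arbitrary weights is mutation-acyclic exactly when it occurs in the mutation class of one explicit 40-vertex quiver.

Two lower bounds show how far the construction can be improved. By Corollary 4.2, quadratically many vertices are necessary. By Theorem 4.6, initial quivers whose underlying graphs exclude a fixed minor miss some acyclic quiver, even if infinitely many are used, with unbounded ranks and weights. For weighted trees, the shape used in [1], this happens by rank 10.

The closest earlier work is that of Fomin, Igusa, and Lee [7], who constructed quivers whose mutation classes contain *all* quivers of rank $k$. For $k\geq3$ such quivers cannot be mutation-acyclic, so they certify no labels. We borrow their plan of attaching a small quiver to each pair of vertices. To our knowledge, the acyclic construction and both lower bounds are new. No proof here relies on computer calculation.

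In §2 we review mutation, known universality results, and root systems. In §3 we construct the initial quiver. The lower bounds are in §4, with §4.1 treating rank and §4.2 treating shape. In §5 we record what remains open.

## 2. Background

### 2.1. Quiver Mutation

**Definition 2.1.** A *quiver* $Q$ is a finite directed multigraph with no loops or oriented 2-cycles. Its *rank* is its number of vertices. Write $b_{uv}=b_{uv}(Q)$ for the number of arrows $u\to v$ minus the number of arrows $v\to u$, and call $|b_{uv}|$ a *weight*. The *underlying graph* is the simple graph whose edges are the pairs of nonzero weight.

*Mutation* at a vertex $z$ adds an arrow $u\to v$ for each path $u\to z\to v$, reverses the arrows at $z$, and cancels oriented 2-cycles. A quiver is *mutation-acyclic* (MA) if some sequence of mutations makes it acyclic.

**Definition 2.2.** A quiver $H$ *generates* $Q$, written $Q\preceq H$, if $Q$ is isomorphic to a full subquiver of a quiver mutation-equivalent to $H$. We call $H$ *MA-universal in rank $k$* if it is acyclic and generates every MA quiver of rank $k$.

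The relation $\preceq$ is the embedding of mutation classes of [8, §4.1]. Restriction to a full subquiver commutes with mutation at its vertices. Hence $\preceq$ is transitive, and to prove $Q\preceq H$ we may interleave mutations with vertex deletions.

**Proposition 2.3** ([4, Corollary 5.3]). *If $H$ is MA and $Q\preceq H$, then $Q$ is MA.*

#### 2.1.1. Known Results on Universality

Fomin, Igusa, and Lee give a quiver of rank $2k^2-k$ that generates every quiver of rank $k$, and a planar one of rank $O(k^4)$ [7, Theorems 2.12 and 2.18]. They observe that three vertices suffice for $k=2$, and that no MA quiver works for $k\ge3$ [7, Example 2.7 and Remark 2.11].

K. Lee [11] proved that each acyclic quiver is generated by a bipartite quiver, which depends on the target. Ervin and Jackson [6, Open Problem 5.4] ask for convenient sets that generate exactly the MA quivers. Theorem 4.6 decides which subgraph-closed classes of graphs provide such sets of acyclic quivers.

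### 2.2. Root Systems

Let $H$ be an acyclic quiver with vertex set $V$. Give $\mathbb Z^V$, with basis $(\alpha_v)$, the symmetric bilinear form
$$(\alpha_v,\alpha_v)=2,\qquad (\alpha_u,\alpha_v)=-|b_{uv}(H)|\quad(u\ne v).$$
For $x=\sum x_v\alpha_v$, put $\operatorname{ht}x=\sum x_v$ and $\operatorname{supp}x=\{v:x_v\neq0\}$. Inequalities between vectors are coordinatewise.

The *Weyl group* $W$ is generated by the isometries $s_v(x)=x-(x,\alpha_v)\alpha_v$. The *real roots* are the vectors $w\alpha_v$ with $w\in W$. For a real root $\beta$, the reflection $s_\beta(x)=x-(x,\beta)\beta$ lies in $W$.

We use the following facts about the roots of the associated Kac–Moody algebra [9, Chapters 1, 3, and 5].

- **(R1)** The set of roots is stable under $W$ and under negation. Each root is positive or negative and has connected support. The reflection $s_v$ permutes the positive roots other than $\alpha_v$.
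- **(R2)** If $\beta,\gamma$ are real roots with $(\beta,\gamma)<0$ and $\beta+\gamma\neq0$, then $\beta+\gamma$ is a root.
- **(R3)** The roots $x$ with $(x,x)\le0$ are the *imaginary* roots. The set of positive imaginary roots is $W$-stable.
- **(R4)** If $w\in W$ and $w\alpha_v$ is positive for every $v$, then $w=1$.

Call $x$ *antidominant* if $(x,\alpha_v)\le0$ for all $v$, and set
$$Z=\{x\in\mathbb Z^V: wx\ge0\text{ for all }w\in W\}.$$
This set is $W$-stable and closed under addition.

**Lemma 2.4.**

1. *Every $x\in Z$ has an antidominant $W$-translate.*
2. *If $x,y\in Z$, then $(x,y)\le0$. Hence two elements of $Z\cup(-Z)$ with negative pairing lie both in $Z$ or both in $-Z$.*
3. *If $\beta,\gamma$ are linearly independent real roots with $(\beta,\gamma)\le-2$, then $\beta+\gamma$ is an imaginary root and lies in $Z\cup(-Z)$.*

*Proof.* For (1), take a translate of least height. For (2), translate both vectors so that $x$ is antidominant, and use $y\ge0$. In (3), the vector $\beta+\gamma$ is a root by (R2), and its pairing with itself is $4+2(\beta,\gamma)\le0$. Now apply (R1) and (R3). ∎

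The link with mutation is due to Speyer and Thomas [15] and Seven [14]; see also [12, Theorem 2.25].

**Theorem 2.5.** *Let $H'$ be obtained from the acyclic quiver $H$ by mutations. The corresponding $c$-vectors $c_u$, indexed by the vertices of $H'$, are real roots forming a basis of $\mathbb Z^V$. They satisfy $|(c_u,c_v)|=|b_{uv}(H')|$ for $u\ne v$. Each chordless cycle of $H'$ that is not an oriented cycle has an even number of edges $uv$ with $(c_u,c_v)>0$.*

**Corollary 2.6.** *If $H$ and $Q$ are acyclic and $Q\preceq H$, then there are linearly independent real roots $\beta_u$ of $H$, indexed by the vertices of $Q$, with*
$$(\beta_u,\beta_v)=-|b_{uv}(Q)|\qquad(u\ne v).$$

*Proof.* Realise $Q$ as a full subquiver of some $H'$. Its chordless cycles are chordless in $H'$ and are not oriented. Every cycle is a sum modulo 2 of chordless cycles, so every cycle of $Q$ has an even number of edges with positive pairing.

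Choose signs $\beta_u=\pm c_u$ making the pairings negative along a spanning forest of $Q$. Sign changes preserve the parity on each cycle, so the pairings on the remaining edges are negative too. ∎

## 3. Data Generation

We now construct an MA-universal quiver. As in [7, Lemma 2.13], each pair of target vertices receives its own auxiliary vertices. An auxiliary double arrow will contribute a number of arrows of the form $t(t+1)$ or $t^2$, and three contributions suffice to reach every weight.

**Definition 3.1.** For $k\ge2$, the quiver $U_k$ has vertices $v_1,\dots,v_k$, and two further vertices $x=x_{ijs}$ and $y=y_{ijs}$ for each $1\le i<j\le k$ and $s\in\{1,2,3\}$. Its arrows are
$$
\begin{aligned}
s=1,2:&\qquad x\rightrightarrows y,\quad x\to v_i,\quad y\to v_j;\\
s=3:&\qquad x\rightrightarrows y,\quad x\to v_i,\quad x\to v_j.
\end{aligned}
$$

Every $x_{ijs}$ is a source and every $v_i$ is a sink, so $U_k$ is acyclic. Its weights are at most 2, and its rank is $k+6\binom k2=3k^2-2k$.

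**Lemma 3.2.** *Fix $i,j,s$ and $t\geq0$. By $t$ mutations within $\{x_{ijs},y_{ijs}\}$ and one deletion, this pair can be replaced by a single vertex $z_{ijs}$ whose only arrows go to $v_i$ and $v_j$, with respective weights*
$$r_t=\begin{cases}(t,t+1),&s=1,2,\\ (t,t),&s=3.\end{cases}$$
*No arrows between other vertices change.*

*Proof.* Define $r_{-1}$ by the same formula, so that $r_{t+1}=2r_t-r_{t-1}$. We claim that after $t$ mutations the pair has the form $p\rightrightarrows z$, with
$$(b_{zv_i},b_{zv_j})=r_t,\qquad (b_{pv_i},b_{pv_j})=-r_{t-1},$$
and has no other neighbours. For $t=0$ this holds with $p=x$ and $z=y$.

Since $r_t\ge0$, the only arrows entering $z$ are the two from $p$. Mutation at $z$ therefore changes the vector of $p$ to $2r_t-r_{t-1}=r_{t+1}$, changes that of $z$ to $-r_t$, and reverses the double arrow. It changes nothing else. This is the claim for $t+1$, with $p$ and $z$ exchanged. After $t$ steps, delete $p$. ∎

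**Theorem 3.3.** *Let $k\geq 2$. A quiver $Q$ of rank at most $k$ is MA if and only if $Q\preceq U_k$. If $Q$ is acyclic with weights at most $R$, then it appears as a full subquiver after at most $k+\binom k2\bigl(3+\sqrt{3R}\bigr)$ mutations of $U_k$.*

*Proof.* If $Q\preceq U_k$, then $Q$ is MA by Proposition 2.3. For the converse, we may mutate $Q$ and add isolated vertices, so assume that $Q$ is acyclic of rank $k$. Number its vertices so that it has $a_{ij}\ge0$ arrows $j\to i$ for $i<j$.

The three-square theorem states that every positive integer not of the form $4^e(8m+7)$ is a sum of three squares [13, Appendix to Chapter IV]. It applies to $4a_{ij}+2$, and reduction modulo 4 shows that exactly two of the squares are odd. Writing
$$4a_{ij}+2=(2t_1+1)^2+(2t_2+1)^2+(2t_3)^2$$
with $t_s\geq0$ gives
$$a_{ij}=t_1(t_1+1)+t_2(t_2+1)+t_3^2.\tag{3.1}$$
Apply Lemma 3.2 to each pair $x_{ijs},y_{ijs}$ with the corresponding $t_s$. Call the result $Q^{(0)}$.

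For $m=1,\dots,k$, obtain $Q^{(m)}$ from $Q^{(m-1)}$ by mutating at $v_m$, and then mutating at and deleting each $z_{mjs}$. We claim that the arrows of $Q^{(m)}$ are exactly the following:

- the arrows of $Q^{(0)}$ leaving $z_{ijs}$, for $i>m$;
- $a_{ij}$ arrows $v_i\to v_j$, for $i\le m<j$;
- $a_{ij}$ arrows $v_j\to v_i$, for $i<j\le m$.

This holds for $m=0$. If it holds for $m-1$, then $v_m$ is a sink of $Q^{(m-1)}$, so mutation at $v_m$ only reverses its arrows. Each $z_{mjs}$ now receives arrows only from $v_m$ and sends arrows only to $v_j$. Mutating at it and deleting it adds as many arrows $v_m\to v_j$ as the product of these two weights. By (3.1), the three products sum to $a_{mj}$. This proves the claim, and $Q^{(k)}\cong Q$.

Finally, (3.1) and the Cauchy–Schwarz inequality give $t_1+t_2+t_3\le\sqrt{3R}$. Passing from $Q^{(0)}$ to $Q^{(k)}$ takes a further $k+3\binom k2$ mutations. ∎

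**Example 3.4.** The quiver $U_4$ has 40 vertices, and the rank 4 quivers it generates are exactly the MA ones. To obtain weight 11 between two vertices, write $46=3^2+1^2+6^2$. Then $(t_1,t_2,t_3)=(1,0,3)$, and the three double arrows contribute $2+0+9=11$.

The classification in [1] searches a mutation class for rank 3 subquivers that fail the Markov constant test of [3]. This search is known to miss some non-MA quivers [1, 2]. Theorem 3.3 shows that no other use of the set of rank 3 subquivers can succeed in all ranks.

**Corollary 3.5.** *There are two quivers of rank 25 with weights at most 2, one acyclic and one not MA, that generate exactly the same quivers of rank 3.*

*Proof.* Let $D$ be the dreaded torus, with arrows $4\to1$, $4\to3$, $1\to3$, $1\to2$, $3\to2$, and $2\rightrightarrows4$. Every mutation of $D$ is isomorphic to $D$ (see [1, §2.1]), so $D$ is not MA. Its proper full subquivers are MA, since its two oriented triangles become acyclic after mutation at 1 and at 3, respectively.

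Take the disjoint union $U_3\sqcup D$, and take $U_3$ with four isolated vertices added. By Theorem 3.3, the rank 3 quivers generated by either one are exactly the MA quivers of rank 3. ∎

## 4. Results

Both lower bounds begin with the roots given by Corollary 2.6. We move a sum of these roots to an antidominant position, which controls their coordinates in §4.1 and their supports in §4.2. Normalisations of this kind also occur in the study of $\pi$-systems [5].

### 4.1. Rank: Counting Pairs of Involutions

For a $p\times q$ matrix $A=(a_{ij})$ of nonnegative integers, let $K(A)$ be the acyclic quiver with $p$ sources, $q$ sinks, and $a_{ij}$ arrows from source $i$ to sink $j$.

In an initial quiver of rank $n$, the roots representing $K(A)$ have $(p+q)n$ coordinates. The key observation is that $2n$ integers determine them up to bounded ambiguity.

**Theorem 4.1.** *Let $H$ be an acyclic quiver of rank $n$, and let $p,q\ge1$. There is a constant $C=C(H,p,q)$ such that, for every $R\ge3$, at most $CR^{4n}$ matrices $A\in\{3,\dots,R\}^{p\times q}$ satisfy $K(A)\preceq H$.*

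*Proof.* Implied constants depend only on $H,p,q$. Suppose $K(A)\preceq H$. Corollary 2.6 gives linearly independent real roots $\beta_1,\dots,\beta_p,\gamma_1,\dots,\gamma_q$. The $\beta_i$ are pairwise orthogonal, the $\gamma_j$ are pairwise orthogonal, and $(\beta_i,\gamma_j)=-a_{ij}$.

*Step 1: the roots can be made positive.* By Lemma 2.4(3), each $\beta_i+\gamma_j$ lies in $Z\cup(-Z)$. For $j\ne j'$,
$$(\beta_i+\gamma_j,\beta_i+\gamma_{j'})=2-a_{ij}-a_{ij'}<0,$$
and similarly when $i$ varies. By Lemma 2.4(2), all these sums lie in $Z$ or all lie in $-Z$. Negating all the roots if necessary, we obtain
$$d:=\sum_{i,j}(\beta_i+\gamma_j)=q\sum_i\beta_i+p\sum_j\gamma_j\in Z.$$
Apply one element of $W$ to all the roots so that $d$ becomes antidominant. We have
$$(d,\beta_i)=2q-p\sum_ja_{ij}\le 2q-3pq<0,$$
and likewise $(d,\gamma_j)<0$. A negative root pairs nonnegatively with an antidominant vector. Hence all $\beta_i$ and $\gamma_j$ are positive, and each is coordinatewise at most $d$.

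*Step 2: their coordinates are $O(R)$.* Put $f_v=-(d,\alpha_v)\ge0$ and $N=-(d,d)$. Then
$$\sum_vd_vf_v=N\le 2pq\sum_{i,j}a_{ij}\le2p^2q^2R.$$
In particular, $f_v\le N$ on $\operatorname{supp}d$. If $v\in\operatorname{supp}d$ and $u$ is adjacent to $v$, it follows that
$$d_u\le\sum_{u'}|b_{u'v}|\,d_{u'}=2d_v+f_v\le2d_v+N.\tag{4.1}$$

Let $\beta$ be any of our roots. Since $(d,\beta)<0$, some $v_0\in\operatorname{supp}\beta$ has $f_{v_0}\ge1$, and so $d_{v_0}\le N$. The support of $\beta$ is connected and lies in that of $d$. Iterating (4.1) along paths of length at most $n-1$ gives $d_u\le2^nN$ for all $u\in\operatorname{supp}\beta$. Thus every coordinate of $\beta$ is $O(R)$.

*Step 3: counting.* An element $w\in W$ is determined by the $n$ integers $\operatorname{ht}(w\alpha_v)$. Indeed, if $w'$ gives the same integers, then $\operatorname{ht}\circ\, w'=\operatorname{ht}\circ\, w$. Hence $w'w^{-1}\alpha_v$ has height 1 for all $v$, and $w'=w$ by (R1) and (R4).

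Consider $\sigma=s_{\beta_1}\cdots s_{\beta_p}\in W$. Orthogonality gives $\sigma(x)=x-\sum_i(x,\beta_i)\beta_i$. By Step 2,
$$\operatorname{ht}(\sigma\alpha_v)=1-\sum_i(\alpha_v,\beta_i)\operatorname{ht}\beta_i=O(R^2).$$
So there are $O(R^{2n})$ possibilities for $\sigma$.

Fix $\sigma$, and fix one tuple $(\beta_i^0)$ producing it. Every tuple producing $\sigma$ lies in its $(-1)$-eigenspace $E=\operatorname{span}_{\mathbb R}(\beta_i^0)$, on which the form is positive definite. A real root $\beta\in E$ is determined by the $p$ integers $(\beta,\beta_i^0)$, which lie in $[-2,2]$ by Cauchy–Schwarz. Thus $E$ contains at most $5^p$ real roots, and at most $5^{p^2}$ tuples produce $\sigma$.

There are therefore $O(R^{2n})$ possible tuples $(\beta_i)$, and likewise $O(R^{2n})$ possible tuples $(\gamma_j)$. The two tuples determine $A$. ∎

**Corollary 4.2.** *Let $k\geq2$. If every MA quiver of rank $k$ is generated by some member of a finite set of acyclic quivers, then one member has rank at least $(k^2-1)/16$. In particular, the least rank $u(k)$ of a quiver that is MA-universal in rank $k$ satisfies*
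$$\frac{k^2-1}{16}\le u(k)\le3k^2-2k.$$

*Proof.* Take $p=\lfloor k/2\rfloor$ and $q=\lceil k/2\rceil$, and let $n$ be the largest rank in the set. Theorem 4.1 gives $(R-2)^{pq}=O(R^{4n})$ as $R\to\infty$. Hence $4n\ge pq\ge(k^2-1)/4$. The upper bound is Theorem 3.3. ∎

When $4n<pq$, the same count shows that the proportion of these quivers $K(A)$ that are generated tends to zero as $R\to\infty$.

### 4.2. Shape: Finding Graph Minors

We now allow infinitely many initial quivers and restrict only their underlying graphs. Two vertex sets *touch* if they intersect or are joined by an edge. Vectors with nonzero pairing have touching supports. The next lemma gives a partial converse.

**Lemma 4.3.** *Let $x,y$ be linearly independent positive imaginary roots with $(x,y)=0$. Suppose that every positive real root that pairs positively with one of them is orthogonal to the other. Then their supports do not touch.*

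*Proof.* We use induction on $\operatorname{ht}x+\operatorname{ht}y$.

Suppose $(x,\alpha_v)>0$ for some $v$. Then $(y,\alpha_v)=0$, so $s_vy=y$. The pair $(s_vx,y)$ has smaller total height and again satisfies the hypotheses. Indeed, the condition on real roots is immediate for $\alpha_v$, and $s_v$ permutes the other positive real roots. By induction, $\operatorname{supp}(s_vx)$ does not touch $\operatorname{supp}y$.

Since $(s_vx,\alpha_v)<0$, the vertex $v$ has a neighbour in $\operatorname{supp}(s_vx)$. Hence $v\notin\operatorname{supp}y$. The equality $(y,\alpha_v)=0$ then shows that $v$ has no neighbour in $\operatorname{supp}y$. As $\operatorname{supp}x\subseteq\operatorname{supp}(s_vx)\cup\{v\}$, we are done in this case. The case $(y,\alpha_v)>0$ is symmetric.

It remains to treat antidominant $x$ and $y$. Then $(x,y)=0$ forces $(y,\alpha_v)=0$ for all $v\in\operatorname{supp}x$. Consequently, a vertex of $\operatorname{supp}x$ with a neighbour in $\operatorname{supp}y$ itself lies in $\operatorname{supp}y$. If the supports touch, connectedness gives $\operatorname{supp}x\subseteq\operatorname{supp}y$, and by symmetry both equal the same set $S$.

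Put $z=x-\lambda y$, where $\lambda=\min_{v\in S}x_v/y_v$. Then $z$ is nonzero and nonnegative, and its support is a proper subset of $S$. Some $v\in S\setminus\operatorname{supp}z$ has a neighbour in $\operatorname{supp}z$, so $(z,\alpha_v)<0$. This contradicts $(x,\alpha_v)=(y,\alpha_v)=0$. ∎

For a simple graph $\Gamma$ on $\{1,\dots,m\}$, let $Q(\Gamma)$ be the quiver with vertices $x_i,y_i$, a double arrow $x_i\rightrightarrows y_i$ for each $i$, and a single arrow $x_i\to x_j$ for each edge $ij$ with $i<j$. It is acyclic, has rank $2m$, and has weights at most 2.

**Proposition 4.4.** *Suppose that $\Gamma$ has no 4-cycle as a subgraph, $H$ is acyclic, and $Q(\Gamma)\preceq H$. Then the underlying graph of $H$ has nonempty connected vertex sets $S_1,\dots,S_m$ such that, for $i\neq j$, the sets $S_i$ and $S_j$ touch exactly when $ij$ is an edge of $\Gamma$.*

*Proof.* Take roots as in Corollary 2.6 and put $\delta_i=\beta_{x_i}+\beta_{y_i}$. By Lemma 2.4(3), these are imaginary roots, and they are linearly independent. For $i\ne j$, we have $(\delta_i,\delta_j)=-1$ if $ij$ is an edge, and $(\delta_i,\delta_j)=0$ otherwise.

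By Lemma 2.4(2), the $\delta_i$ in one component of $\Gamma$ have the same sign. Negating components as needed, assume that all $\delta_i$ lie in $Z$. After a common $W$-translation, $\sum_i\delta_i$ is antidominant. Set $S_i=\operatorname{supp}\delta_i$. These sets are connected, and they touch along the edges of $\Gamma$.

Let $\beta$ be a positive real root, and put
$$P=\{i:(\beta,\delta_i)>0\},\qquad M=\{j:(\beta,\delta_j)<0\}.$$
Suppose $P\ne\varnothing$. Antidominance gives $\sum_i(\beta,\delta_i)\le0$, so $M\neq\varnothing$. For $i\in P$ and $j\in M$, Lemma 2.4(2) gives
$$0\ge(s_\beta\delta_i,\delta_j)=(\delta_i,\delta_j)+|(\beta,\delta_i)|\,|(\beta,\delta_j)|.$$
Thus $ij$ is an edge, $(\beta,\delta_i)=1$, and $(\beta,\delta_j)=-1$.

The inequality $\sum_i(\beta,\delta_i)\le0$ now reads $|P|\le|M|$. If $|P|\ge2$, the edges between $P$ and $M$ contain a 4-cycle. Hence $P$ is a single vertex, and $M$ consists of neighbours of that vertex.

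It follows that $\delta_i,\delta_j$ satisfy the hypotheses of Lemma 4.3 whenever $i\neq j$ are nonadjacent. So $S_i$ and $S_j$ do not touch. ∎

For the converse direction we need to contract arrows; compare [7, Proposition 2.16].

**Lemma 4.5.** *Let $H$ be acyclic, and let $x\to y$ be an arrow that is the only directed path from $x$ to $y$. Let $\bar H$ be obtained by removing this arrow and identifying $x$ with $y$. Then $\bar H$ is acyclic and $\bar H\preceq H$.*

*Proof.* An oriented cycle in $\bar H$ would give an oriented cycle in $H$ or a second path from $x$ to $y$. So $\bar H$ is acyclic.

Let $I$ be the set of vertices other than $x,y$ that have a directed path to $x$ or $y$. By the hypotheses, no arrow enters $I$ from its complement. Mutate once at each vertex of $I$, in a topological order. Each is a source when its turn comes, and the net effect is to reverse the arrows between $I$ and its complement.

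Now the only arrow entering $x$ or $y$ is $x\to y$. Mutating at $y$ and deleting it transfers its outgoing arrows to $x$. The result is $\bar H$ with the arrows leaving $I$ reversed. The same source mutations on $I$ show that this is mutation-equivalent to $\bar H$. ∎

**Theorem 4.6.** *Let $\mathcal G$ be a class of finite simple graphs closed under subgraphs. Let $\mathcal F$ consist of all acyclic quivers, with arbitrary weights, whose underlying graph lies in $\mathcal G$.*

1. *If every graph is a minor of some member of $\mathcal G$, then for each $k\geq2$ the family $\mathcal F$ contains a quiver with weights at most 2 that is MA-universal in rank $k$.*
2. *If a simple graph $G$ is a minor of no member of $\mathcal G$, then some acyclic quiver with weights at most 2 and rank $2(|V(G)|+|E(G)|)$ is generated by no member of $\mathcal F$.*

*Proof.* (1) Choose a graph in $\mathcal G$ with a complete minor on $3k^2-2k$ vertices. It contains disjoint trees $T_u$, indexed by the vertices of $U_k$, with an edge $e_{uv}$ between each two trees. Give the tree edges weight 1 and any orientation. When $b_{uv}(U_k)>0$, place that many arrows on $e_{uv}$, directed from $T_u$ to $T_v$. Discard all other edges and vertices.

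Since $U_k$ is acyclic, a directed path that leaves a tree never returns to it. The resulting quiver $H$ is therefore acyclic and lies in $\mathcal F$. For the same reason, Lemma 4.5 applies to the tree edges one after another. Contracting them all gives $U_k\preceq H$, and Theorem 3.3 finishes the argument.

(2) Let $\Gamma$ be obtained by subdividing every edge of $G$ once. It has $|V(G)|+|E(G)|$ vertices and no 4-cycle. Suppose that $Q(\Gamma)\preceq H$ for some $H\in\mathcal F$. Proposition 4.4 gives connected sets $S_u$ for $u\in V(G)$ and $S_e$ for $e\in E(G)$. We extract a minor by a standard argument; compare [10].

The sets $S_u$ are pairwise disjoint. For each edge $e=uv$, choose a shortest path from $S_u$ to $S_v$ inside the connected set $S_u\cup S_e\cup S_v$. Its interior lies in $S_e\setminus(S_u\cup S_v)$. It therefore avoids every $S_w$ with $w\in V(G)$, and every $S_{e'}$ with $e'\ne e$. Contract each $S_u$ to a vertex and each chosen path to an edge. This exhibits $G$ as a minor of the underlying graph of $H$, a contradiction. ∎

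**Corollary 4.7.** *The following hold with no restriction on the rank or weights of the initial quiver.*

1. *Let $C_5$ be the 5-cycle. The 10-vertex acyclic quiver $Q(C_5)$ is generated by no quiver whose underlying graph is a forest.*
2. *Let $\Gamma$ be $K_{3,3}$ with every edge subdivided once. The 30-vertex acyclic quiver $Q(\Gamma)$ is generated by no acyclic quiver whose underlying graph is planar.*

*Proof.* Part (2) is the proof of Theorem 4.6(2) with $G=K_{3,3}$.

For (1), suppose otherwise, and take $S_1,\dots,S_5$ from Proposition 4.4, numbered around the cycle. The subtrees $S_1$ and $S_3$ lie in one component of the forest and do not touch. Hence some vertex $v$ outside both separates them. The connected sets $S_1\cup S_2\cup S_3$ and $S_3\cup S_4\cup S_5\cup S_1$ must both contain $v$. Thus $S_2$ meets $S_4\cup S_5$, although it touches neither set. ∎

## 5. Conclusion

Once full subquivers are collected, the generation method of [1] can be made complete in every fixed rank, using one acyclic initial quiver with weights at most 2. The least possible rank of such a quiver has order $k^2$, and neither larger weights nor finitely many additional initial quivers change that order. The shape of the initial quivers is a separate restriction. Planar quivers with oriented cycles can generate all quivers [7], whereas planar acyclic quivers do not even generate all acyclic ones.

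We have not determined the leading constant in $u(k)$. Our lower bound exceeds the trivial bound $k$ only for $k\ge17$, and we do not claim that 40 vertices are optimal in rank 4. It also remains to find the least rank in which weighted trees fail to generate every MA quiver. By Corollary 4.7, this rank is at most 10.
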